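# Is interpolation optimal on a single dataset? A finite-size phase diagram for kernel gradient flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional learning curves predict that, for suitable kernels, interpolating noisy labels gives a lower test error than stopping at any finite time. Is this also true of the curve produced by one large dataset? We show that it is not, and determine what happens instead. We study the effective kernel of the Rules-and-Facts model with Gaussian inputs in dimension $d$. At the critical geometry identified by Boncoraglio and Zdeborová, the probability that interpolation is optimal vanishes as $d^{-2\theta/3+o(1)}$, where $\theta\approx0.238$ is the persistence exponent of the three-dimensional heat equation. The best stopping time is of order $\log d$ and has a heavy-tailed limit law that does not depend on the noise level or the sample ratio. Stopping gains order $1/d$ on half of the datasets, and a smaller power of $d$ on the others. Away from criticality, no geometry makes interpolation optimal with limiting probability above $0.89$. Near the boundary, this probability vanishes with critical exponent $4\theta/3$.

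## 1. Introduction

Whether to stop training early is a question about the minimum of a learning curve. High-dimensional theory answers it by replacing the curve with its deterministic limit. This gives the correct minimal value. It need not give the correct location, especially when the limiting minimum lies at infinite time, where the curve is exponentially flat.

Boncoraglio and Zdeborová (2026) found such a minimum for kernel gradient flow under label noise. They describe each kernel by an angle $\gamma$ and obtain a critical value $\gamma_{\rm c}$. For $\gamma\le\gamma_{\rm c}$, the limiting test error decreases all the way to interpolation. At $\gamma_{\rm c}$, the endpoint is strictly better than every finite-time iterate of every kernel in their family. They send the dimension to infinity before varying time and make no claim about the opposite order. The natural strengthening of their result concerns the trajectory that is actually run.

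> **Single-dataset optimality.** For $\gamma\le\gamma_{\rm c}$, with probability tending to one over the training set, no finite stopping time improves on interpolation.

**Main theoretical result.** This statement fails at every angle for the effective kernel on which their theory is built. It fails most strongly at the critical kernel, where early stopping helps with probability tending to one. We determine the exponent of the remaining probability, its scaling near the boundary, and the joint limit law of the best stopping time and its gain.

The mechanism is a persistence problem. At late times, the difference between the current and final test errors is a random sum over the slowest modes. Gradient flow keeps changing which modes dominate this sum, so it gets many nearly independent chances to beat its own endpoint. Interpolation is optimal only if all of them fail. The modes near the Marchenko–Pastur edge have a square-root density, as do the Fourier modes of the Laplacian in three dimensions. This is why the heat equation appears.

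### Related work

**Learning curves and their fluctuations.** Least-squares gradient flow was analyzed by Ali et al. (2019) and Advani et al. (2020). The critical angle first appeared in the static analysis of Farné et al. (2026). Cheng (2026) gives finite-sample approximations for the risk of spectral filters, including gradient flow at growing times. Li and Giessing (2026) obtain Gaussian fluctuations along gradient flows. Our question needs a different kind of control: the sign of an exponentially small difference, simultaneously over polynomially many time scales.

**Oracle stopping in fixed dimension.** Wang et al. (1994) found stopping times logarithmic in the sample size for linear machines. Amari et al. (1997) showed that oracle stopping along a ray approaching an efficient estimator gains order $1/n$, and Dodier (1996) studied the geometry of stopping in linear networks. The local quadratic picture in Section 4 goes back to these works. The persistence exponent and the heavy-tailed law require a growing number of modes.

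**Persistence.** The diffusion exponent was introduced by Majumdar et al. (1996) and Derrida et al. (1996). It also governs random polynomials without real zeros (Dembo et al., 2002; Schehr and Majumdar, 2007; Dembo and Mukherjee, 2015). From this literature we borrow the strategy of coupling to a stationary process on a middle range of scales and attaching the remaining ranges with Slepian's inequality.

## 2. Data & realized dynamics

**Data model.** The inputs $x^1,\dots,x^n$ and the rule $w$ are independent $\mathcal N(0,I_d)$ vectors. Independently for each example, $y^\mu=\operatorname{sign}(w^\top x^\mu)$ with probability $1-\varepsilon$, and $y^\mu$ is a uniform sign otherwise. Here $0<\varepsilon<1$. This is the Rules-and-Facts model of Farné et al. (2026). Boncoraglio and Zdeborová normalize the inputs to the sphere, a variant we treat in Section 4.

We let $n/d\to\alpha\in(0,\infty)$, with $\alpha\ne1$ unless stated otherwise. Let $X$ be the input matrix, $Z=X/\sqrt d$ and $C_n=ZZ^\top$. We write $\langle\psi\rangle$ for the integral of $\psi$ against the continuous part of the Marchenko–Pastur law,
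$$\rho(ds)=\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\alpha s}\,ds,\qquad s_\pm=(1\pm\sqrt\alpha)^2 .$$

**Gradient flow with the effective kernel.** We use
$$k(x,x')=\frac{x^\top x'}{d}+b\,\mathbf 1\{x=x'\},\qquad b=\cot^2\gamma . \tag{1}$$
Its training matrix $C_n+bI$ is, in reduced units, the effective matrix of Boncoraglio and Zdeborová. On the sphere, Eq. (1) is itself a member of their kernel family.

The flow $\dot a_\tau=y-(C_n+bI)a_\tau$ starts from $a_0=0$. Off the training set it predicts $x^\top v_\tau/\sqrt d$, so its test error is exactly
$$\mathcal E(\tau)=\frac1\pi\angle(v_\tau,w),\qquad v_\tau=Z^\top(C_n+b)^{-1}\bigl(I-e^{-\tau(C_n+b)}\bigr)y . \tag{2}$$
We define $\mathcal E(0)$ by continuity. Let $\tau_{\rm es}$ be the smallest minimizer of this random curve on $[0,\infty]$, and set
$$\Delta_{\rm stop}=\mathcal E(\infty)-\mathcal E(\tau_{\rm es}),\qquad P_d(\gamma)=\mathbb P(\tau_{\rm es}=\infty). \tag{3}$$
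The critical geometry and its limiting squared correlation are
$$b_{\rm c}=\cot^2\gamma_{\rm c}=\frac{\pi}{2(1-\varepsilon)^2}-1,\qquad I_\star=\alpha\Bigl\langle\frac{s}{s+b_{\rm c}}\Bigr\rangle . \tag{4}$$

**The persistence exponent.** Let $Y$ be the centered stationary Gaussian process with
$$\mathbb E\,Y(0)Y(u)=\cosh(u/2)^{-3/2}. \tag{5}$$
It is the normalized value at the origin, at time $e^u$, of the heat equation in $\mathbb R^3$ started from white noise. By Dembo and Mukherjee (2015, Lemma 1.1 and Remark 1.2), $Y$ has smooth paths and there is $\theta\in(0,\infty)$ such that, for any levels $\ell_M\to0$,
$$\mathbb P\Bigl(\inf_{[0,M]}Y\ge\ell_M\Bigr)=e^{-(\theta+o(1))M},\qquad M\to\infty. \tag{6}$$
Simulations give $\theta=0.2382(1)$ (Newman and Loinaz, 2001). Our proofs do not use this value.

## 3. The probability that interpolation is optimal

**No angle makes interpolation optimal with high probability.** For every fixed $\gamma\in(0,\pi/2)$,
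$$
\begin{aligned}
\gamma>\gamma_{\rm c}:&\quad P_d(\gamma)=O(d^{-D})\quad\text{for every }D,\\
\gamma=\gamma_{\rm c}:&\quad P_d(\gamma)=d^{-2\theta/3+o(1)},\\
\gamma<\gamma_{\rm c}:&\quad 0<\liminf P_d(\gamma)\le\limsup P_d(\gamma)\le\frac12+\frac1\pi\arctan(2\tan\gamma_{\rm c})<0.89 .
\end{aligned} \tag{7}
$$
The upper bounds also hold for $\mathbb P(\Delta_{\rm stop}=0)$.

In the last regime, the limiting theory does extend a long way. For every $\delta>0$, with probability tending to one, no time $\tau\le d^{2/3-\delta}$ improves on interpolation. Any gain is then at most $e^{-bd^{2/3-\delta}}$.

**A critical exponent and a critical window.** If $\gamma_{\rm c}-\gamma=d^{-\zeta}$ with $\zeta>0$, then
$$P_d(\gamma)=\max\bigl\{\gamma_{\rm c}-\gamma,\ d^{-1/2}\bigr\}^{4\theta/3+o(1)}. \tag{8}$$
For $\zeta<1/2$, we also have, in probability,
$$\frac{\log\tau_{\rm es}}{\log d}\longrightarrow\frac23-\frac{4\zeta}3 . \tag{9}$$
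These exponents do not depend on $\alpha$ or $\varepsilon$.

They can be read off by counting modes. About $m\asymp d\tau^{-3/2}$ modes matter at time $\tau$. Their total contribution to $\mathcal E(\tau)-\mathcal E(\infty)$ has a bias proportional to $(\gamma_{\rm c}-\gamma)m$ and a fluctuation proportional to $\sqrt m$. The sign is therefore random while $1\ll m\ll\min\{d,(\gamma_{\rm c}-\gamma)^{-2}\}$. This range has length $\frac43\min\{\zeta,\frac12\}\log d$ in logarithmic time, and Eq. (6) gives the cost of staying positive across it.

**The sample ratio matters when $n=d$.** The limiting boundary is the same for all sample ratios. For square data matrices, however,
$$\mathbb P(\Delta_{\rm stop}>0)\longrightarrow1\qquad\text{for every fixed }\gamma . \tag{10}$$

**Early stopping can help when ridge cannot.** For the limiting curves, optimally tuned ridge is never worse than early stopping. On a single dataset the order can be reversed. Let $\mathcal E_{\rm ridge}(\ell)$ be the error of $Z^\top(C_n+b+\ell)^{-1}y$. If $\gamma_{\rm c}-\gamma=d^{-\zeta}$ with $0<\zeta<1/2$, then with probability tending to one,
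$$\mathcal E(\tau_{\rm es})<\mathcal E(\infty)=\min_{\ell\ge0}\mathcal E_{\rm ridge}(\ell). \tag{11}$$
Appendices A and B develop the tools, and Appendix C proves all statements of this section.

## 4. Optimal stopping at the critical geometry

We now set $\gamma=\gamma_{\rm c}$ and ask when training should stop and how much is gained. The proofs are in Appendix D.

**The best stopping time is logarithmic and random.** Define
$$\tau_d=\frac{\log d}{2(s_-+b_{\rm c})},\qquad \Omega=\frac{b_{\rm c}}{2\pi(s_-+b_{\rm c})\sqrt{I_\star(1-I_\star)}},\qquad T=\inf\{q\ge1:Y(\log q)<0\}.$$
Then, jointly in distribution,
$$\Bigl(\frac{\tau_{\rm es}}{\tau_d},\ \frac{\log\Delta_{\rm stop}}{\log d},\ d\,\Delta_{\rm stop}\Bigr)\Longrightarrow\Bigl(T,\ -\frac{1+T}2,\ \Omega\min\{Y(0),0\}^2\Bigr). \tag{12}$$
By symmetry and Eq. (6), $T$ is finite almost surely and
$$\mathbb P(T=1)=\tfrac12,\qquad \mathbb P(T>q)=q^{-\theta+o(1)}\quad(q\to\infty). \tag{13}$$

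Thus $\tau_d$ is the sharp horizon for the optimality of the critical endpoint along its trajectory. For every $\iota>0$, with probability tending to one, the endpoint beats all times before $(1-\iota)\tau_d$. On half of the datasets, it is beaten at time $(1+o(1))\tau_d$. For $\alpha=1.5$ and $\varepsilon=0.1$, the formulas give $\tau_d\approx0.51\log d$ and $\Omega\approx0.30$.

**The optimum lies between memorization and interpolation.** With probability tending to one, every training label is classified correctly at all times $\tau\ge\tau_d/4$. The best iterate therefore has zero memorization error and positive training loss.

**The realized curve has many turning points.** The limiting critical curve is strictly decreasing. The realized curve crosses its final value at least
$$\Bigl(\frac1{\pi\sqrt6}-o_{\mathbb P}(1)\Bigr)\log d \tag{14}$$
times.

**Spherical inputs.** If the inputs are uniform on the sphere of radius $\sqrt d$, then for every $q>1$,
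$$\liminf_{d\to\infty}\mathbb P\bigl(\Delta_{\rm stop}\ge d^{-(1+q)/2}\bigr)\ge\mathbb P(T<q). \tag{15}$$
In particular, $P_d(\gamma_{\rm c})\to0$ in the exact data model of Boncoraglio and Zdeborová, for a critical kernel from their family.

## 5. Discussion and Conclusion

We asked whether the optimality of interpolation passes from the limiting learning curve to individual datasets. The optimal value does, up to $O_{\mathbb P}(1/d)$ at criticality. The optimal time does not. The kernel with the best limiting endpoint is almost always improved by stopping, after a time that grows only logarithmically. These gains belong to an oracle, and we do not propose a rule that realizes them.

Our results concern zero initialization and the kernel (1). This suffices to rule out a single-dataset version of the phase diagram for the whole kernel family. A smooth nonlinear kernel has a linearization remainder that may affect very late times, and we do not claim the same exponents for it. The limit of $P_d(\gamma)$ for fixed $\gamma<\gamma_{\rm c}$ also remains to be determined.

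## Appendix A. From binary labels to independent modes

In this appendix we express the comparison with the endpoint as a sum over eigenmodes, and dispose of early times.

**Setting and notation.** Fix $0<\delta<1/10$ and $D\ge\theta+1$. An event is *typical* if it fails with probability $O(d^{-D})$. The parameter $b$ may depend on $d$ but stays in a compact subset of $(0,\infty)$. Constants $c,C>0$ may depend on this set and on $\alpha,\varepsilon,\delta,D$. On typical events, all $O(\cdot)$ and $o(\cdot)$ bounds are deterministic and uniform over the stated times. Marchenko–Pastur quantities are evaluated at the ratio $n/d$. Put
$$\eta=\sqrt{\frac{\log d}{d}},\qquad L=\log^2d,\qquad \tau_0=\frac{\log d}{8(s_++b+1)},\qquad \tau_1=d^{2/3-\delta}.$$

Let $s_1<\dots<s_N$ be the positive eigenvalues of $C_n$, where $N=\min(n,d)$, and let $\lambda_j=s_j-s_-$. Define $\bar\lambda_j$ by $n\rho([s_-,s_-+\bar\lambda_j])=j$. The square-root edge gives a number $\omega\asymp1$ with
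$$\bar\lambda_j=(j/\omega d)^{2/3}\bigl(1+O(\bar\lambda_j)\bigr)\asymp(j/d)^{2/3}. \tag{A.1}$$
Since $\alpha\ne1$, eigenvalue rigidity (Bloemendal et al., 2014, Theorem 2.10) gives, typically,
$$\max_j|\lambda_j-\bar\lambda_j|\le d^{-2/3+\delta/4}. \tag{A.2}$$

**An exact Gaussian representation.** Replacing nonlinear labels by a linear signal plus noise is a classical approximation (Brillinger, 1982). Here a random noise level makes it exact.

In a feature basis whose first vector is $w/\|w\|$, write $X=[g,X_\perp]$. The curve (2) is unchanged by positive rescaling of $y$, and by $(X,y)\mapsto(OX,Oy)$ for orthogonal $O$. Hence, whenever $(g,y)$ is independent of $X_\perp$, the law of the whole curve depends only on the joint law of $\|g\|$ and $U=\cot\angle(g,y)$.

Our labels depend on $g$ only through its direction, so $U$ is independent of $\|g\|$. Since $\mathbb E\,y^\mu g^\mu=(1-\varepsilon)\sqrt{2/\pi}$, Bernstein's inequality gives $U=b_{\rm c}^{-1/2}+O(\eta)$ typically.

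Now draw $X$, $w$, $U$ and $\xi\sim\mathcal N(0,I_n)$ independently. Write $\xi=\xi_\parallel g/\|g\|+\xi_\perp$ with $\xi_\perp\perp g$, and set
$$y=Zw+\sqrt\beta\,\xi,\qquad \sqrt\beta=\frac{\|Zw\|}{U\|\xi_\perp\|-\xi_\parallel}. \tag{A.3}$$
In the atypical case of a nonpositive denominator, take $y=Ug/\|g\|+\xi_\perp/\|\xi_\perp\|$ instead. In both cases $\cot\angle(g,y)=U$, so the curve has exactly its original law. Typically, $\beta=b_{\rm c}+O(\eta)$. We use this representation until the last two paragraphs of Appendix D.

**Independent modes.** Let $w_j$ and $\xi_j$ be the coordinates of $w$ and $\xi$ in the right and left singular bases of $Z$. The variables
$$p_j=\frac{\sqrt{s_j}\,w_j+\sqrt{b_{\rm c}}\,\xi_j}{\sqrt{s_j+b_{\rm c}}},\qquad z_j=\frac{\sqrt{b_{\rm c}}\,w_j-\sqrt{s_j}\,\xi_j}{\sqrt{s_j+b_{\rm c}}}$$
are independent standard Gaussians, independent of the spectrum. With $r_j=p_j^2+z_j^2$ and $v=v_\infty$,
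$$w_j=\frac{\sqrt{s_j}\,p_j+\sqrt{b_{\rm c}}\,z_j}{\sqrt{s_j+b_{\rm c}}},\qquad v_j=\frac{\sqrt{s_j(s_j+b_{\rm c})}}{s_j+b}\,p_j+O\bigl(\eta\sqrt{s_jr_j}\bigr). \tag{A.4}$$

**Spectral sums.** By Bernstein's inequality, typically for all $j\le N$,
$$\Bigl|\sum_{i\le j}(p_i^2-1)\Bigr|,\ \Bigl|\sum_{i\le j}(z_i^2-1)\Bigr|,\ \Bigl|\sum_{i\le j}p_iz_i\Bigr|\ \le L\sqrt j . \tag{A.5}$$
Let $\psi$ have bounded supremum norm and Lipschitz constant near $[s_-,s_+]$. Summation by parts and Eq. (A.2) give, uniformly in such $\psi$,
$$\sum_j\psi(s_j)p_j^2=n\langle\psi\rangle+O(L\sqrt d),\qquad \sum_j\psi(s_j)p_jz_j=O(L\sqrt d). \tag{A.6}$$
Set $m(\tau)=\Gamma(5/2)\,\omega d\,\tau^{-3/2}$. For any fixed $K\ge1$ and $\tau_0/K\le\tau\le K\tau_1$,
$$\sum_j\psi(s_j)e^{-\tau\lambda_j}p_j^2=m(\tau)\bigl(\psi(s_-)+o(1)\bigr), \tag{A.7}$$
and likewise with $z_j^2$.

To see this, first replace $\lambda_j$ by $\bar\lambda_j$, which changes each exponential by a factor $1+O(d^{-3\delta/4})$. By summation by parts, replacing $p_j^2$ by $1$ costs $O(L\sum_jj^{-1/2}e^{-\tau\bar\lambda_j})=O(L\sqrt m)$. This is $o(m)$ because $m\ge cd^{3\delta/2}$. What remains is a Riemann sum, evaluated by Eq. (A.1).

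**Comparing an iterate with the endpoint.** Let $\kappa=v^\top w/\|v\|^2$ and $e=w-\kappa v$, so that $v^\top e=0$. For $h=v-v_\tau$, direct expansion gives
$$\|v_\tau\|\|w\|\bigl[\cos\pi\mathcal E(\infty)-\cos\pi\mathcal E(\tau)\bigr]=h^\top e+J(\tau), \tag{A.8}$$
where
$$J(\tau)=\kappa\bigl(\|v\|\|v_\tau\|-v^\top v_\tau\bigr)=\kappa\,\frac{\|v\|^2\|h\|^2-(v^\top h)^2}{\|v\|\|v_\tau\|+v^\top v_\tau}.$$
So $\mathcal E(\tau)-\mathcal E(\infty)$ has the sign of $h^\top e+J$. Since $h_j=e^{-\tau(s_j+b)}v_j$,
$$h^\top e=R_\tau G(\tau),\qquad R_\tau=e^{-\tau(s_-+b)},\qquad G(\tau)=\sum_je^{-\tau\lambda_j}v_je_j . \tag{A.9}$$
The bound $\|h\|\le e^{-b\tau}\|v\|$ also gives
$$|\mathcal E(\tau)-\mathcal E(\infty)|\le e^{-b\tau},\qquad |J(\tau)|\le C|\kappa|\,\|h\|^2\quad(\tau\ge1). \tag{A.10}$$

Apply Bernstein's inequality, conditionally on the spectrum, to the two sums defining $\kappa$. With Eq. (A.2), this gives, typically,
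$$\kappa=\kappa_b+O(\eta),\qquad \kappa_b=\frac{\langle s/(s+b)\rangle}{\langle s(s+b_{\rm c})/(s+b)^2\rangle}>0 .$$
In particular $J\ge0$. By Eq. (A.4),
$$v_je_j=A(s_j)p_j^2+B(s_j)p_jz_j+O(\eta r_j), \tag{A.11}$$
with $B(s)=\sqrt{sb_{\rm c}}/(s+b)$ and
$$A(s)=\frac s{s+b}\Bigl(1-\kappa_b\frac{s+b_{\rm c}}{s+b}\Bigr)=(b-b_{\rm c})\,\frac{\kappa_bs}{s+b}\Bigl(\frac1{s+b}-\frac1{s_*+b}\Bigr).$$
Here $s_*\in(s_-,s_+)$ is defined by $1/(s_*+b)=\langle s/(s+b)^2\rangle/\langle s/(s+b)\rangle$.

Thus $\langle A\rangle=0$. For $b\ge b_{\rm c}$, the function $A$ is nonnegative below $s_*$ and nonpositive above it. The ratio
$$\nu=A(s_-)/B(s_-)$$
has the sign and the order of magnitude of $b-b_{\rm c}$.

**Early times never beat the endpoint.** Let $b\ge b_{\rm c}$. The functions $\psi_\tau(s)=(e^{-\tau(s+b)}-1)/\tau$ are decreasing, uniformly bounded and uniformly Lipschitz. Therefore $\langle\psi_\tau A\rangle=\langle(\psi_\tau-\psi_\tau(s_*))A\rangle\ge0$. Using $v^\top e=0$ and Eq. (A.6),
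$$h^\top e=\tau\sum_j\psi_\tau(s_j)v_je_j\ge-C\tau L\sqrt d .$$
Lagrange's identity and Eq. (A.6) give
$$\|v\|^2\|h\|^2-(v^\top h)^2\ge\tau^2e^{-2\tau(s_N+b)}\sum_{i<j}v_i^2v_j^2(s_i-s_j)^2\ge c\tau^2d^2e^{-2\tau(s_++b+1)} .$$
The denominator of $J$ is at most $C\tau d$, so $J\ge c\tau d^{3/4}$ for $\tau\le\tau_0$. Since also $\|v_\tau\|\|w\|\le C\tau d$, Eq. (A.8) shows that typically
$$\min_{0\le\tau\le\tau_0}\mathcal E(\tau)>\mathcal E(\infty). \tag{A.12}$$

## Appendix B. Derivation of the late-time Gaussian process

In this appendix we construct a copy of $Y$ such that typically, for all $\tau\in[\tau_0,\tau_1]$,
$$\frac{G(\tau)}{B(s_-)\sqrt{m(2\tau)}}=Y(\log\tau)+2^{3/4}\nu\sqrt{m(\tau)}\,(1+o(1))+o(1),\qquad |Y(\log\tau)|\le\log d . \tag{B.1}$$
By Eq. (A.7), the first term of Eq. (A.11) produces the displayed drift. Its last term contributes $O(\eta\sqrt{m(\tau_0)})=O((\log d)^{-1/4})$. It remains to treat
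$$S(\tau)=\sum_je^{-\tau\lambda_j}\frac{B(s_j)}{B(s_-)}\,p_jz_j .$$

**Brownian embedding.** Let $\mathcal F$ be generated by the spectrum and the $p_j$. Put $c_j=|p_j|B(s_j)/B(s_-)$, $t_j=\sum_{i\le j}c_i^2$ and $\tilde z_j=\operatorname{sign}(p_j)z_j$. Given $\mathcal F$, the $\tilde z_j$ are independent standard Gaussians. By inserting Brownian bridges, we obtain a Brownian motion $W$, independent of $\mathcal F$, with $W(t_j)-W(t_{j-1})=c_j\tilde z_j$.

Let $\lambda(t)=\lambda_j$ on $(t_{j-1},t_j]$ and $\hat\lambda(t)=(t/\omega d)^{2/3}$. Then
$$S(\tau)=\int_0^{t_N}e^{-\tau\lambda(t)}dW(t),\qquad Y(\log\tau):=\frac1{\sqrt{m(2\tau)}}\int_0^\infty e^{-\tau\hat\lambda(t)}dW(t). \tag{B.2}$$
The covariance of the second process is $m(\tau+\tau')/\sqrt{m(2\tau)m(2\tau')}$, which is Eq. (5).

**The approximation error.** For $t\in(t_{j-1},t_j]$, Eqs. (A.2) and (A.5) give $t=j(1+O(\bar\lambda_j))+O(L\sqrt j)$ and $t\ge cj-CL^2$. Consequently
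$$|\hat\lambda(t)-\lambda_j|\le C\bar\lambda_j^2+CL\bar\lambda_jj^{-1/2}+d^{-2/3+\delta/4}.$$
Write $m=m(\tau)$ and $u_j=\tau\bar\lambda_j\asymp(j/m)^{2/3}$. For $\tau\in[\tau_0,\tau_1]$ we obtain
$$\tau|\hat\lambda(t)-\lambda_j|\le C\Bigl(\frac{u_j^2}\tau+\frac{Lu_j^{1/4}}{\sqrt m}+d^{-3\delta/4}\Bigr)\le C\,\frac{1+u_j^2}{\log d},\qquad \tau\min\{\hat\lambda(t),\lambda_j\}\ge cu_j-1 .$$
For $f(u)=e^{-u}$ and for $f(u)=ue^{-u}$, the mean value theorem then gives
$$|f(\tau\lambda_j)-f(\tau\hat\lambda(t))|\le Ce^{-cu_j}/\log d .$$
We have $\sum_jc_j^2e^{-2cu_j}\le Cm$ by Eq. (A.7). Since $t_N\ge cd$, we also have $\int_{t_N}^\infty f(\tau\hat\lambda)^2dt\le Cme^{-c\tau}$.

Let $\Xi(\tau)=S(\tau)-\sqrt{m(2\tau)}\,Y(\log\tau)$. On a typical $\mathcal F$-measurable event, both $\Xi$ and $\tau\Xi'$ are therefore conditionally centered Gaussian, with variance $O(m/\log^2d)$.

On a unit interval of $\log\tau$, we have $\sup|\Xi|\le\int(|\Xi|+|\tau\Xi'|)\,d\log\tau$. This supremum thus has sub-Gaussian norm $O(\sqrt m/\log d)$. A union bound over $O(\log d)$ intervals gives $|\Xi|\le\sqrt m\,(\log d)^{-1/4}$ throughout, except with probability $e^{-c(\log d)^{3/2}}$. The same argument applied to $Y$ gives $|Y|\le\log d$. This proves Eq. (B.1).

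## Appendix C. Why persistence determines the probability

We first prove Eq. (8), together with the critical case of Eq. (7), which we write as $\zeta=\infty$. Put $\bar\zeta=\min\{\zeta,1/2\}$ and $\chi=2/3-4\bar\zeta/3$, and take $\delta<\bar\zeta/3$. The drift in Eq. (B.1) is of order $d^{1/2-\zeta}\tau^{-3/4}$, and is zero when $\zeta=\infty$.

**Upper bound.** On $[d^{\chi+\delta},\tau_1]$ the drift is $o(1)$. By Eqs. (A.7) and (A.10), $J/(R_\tau\sqrt m)=O(R_\tau\sqrt m)=o(1)$ there too. On the typical event, $\Delta_{\rm stop}=0$ therefore forces $Y\ge-o(1)$ on an interval of length $(4\bar\zeta/3-2\delta)\log d$. By Eq. (6),
$$\mathbb P(\Delta_{\rm stop}=0)\le d^{-\theta(4\bar\zeta/3-2\delta)+o(1)}+O(d^{-D}).$$
Letting $\delta\to0$ gives the upper bound.

**Lower bound: a sufficient event.** By Eq. (A.12) and $J\ge0$, it suffices that $G>0$ on $[\tau_0,\infty)$. Let $\tau_2=\max\{\tau_0,d^{\chi-\delta}\}$. For $\tau_0\le\tau<\tau_2$ the drift exceeds $cd^{3\delta/4}$, so typically $G>0$.

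For the remaining times, define three events.

- $\mathcal A_0\in\mathcal F$: Eq. (A.2) and the first bound of Eq. (A.5) hold, $|p_1|\ge1$, and $s_2-s_1\ge d^{-2}$.
- $\mathcal A_1$: $Y(\log\tau)\ge\ell_d$ on $[\tau_2,\tau_1]$, where $\ell_d\to0$ exceeds the additive error in Eq. (B.1).
- $\mathcal A_2$: $S(\tau)\ge\sqrt{\operatorname{Var}(S(\tau)\mid\mathcal F)}$ for all $\tau\ge\tau_1$.

On the typical event, $\mathcal A_1$ gives $G>0$ on $[\tau_2,\tau_1]$. For $\tau\ge\tau_1$, recall that $A(s_j)<0$ only if $s_j>s_*$. On $\mathcal A_0\cap\mathcal A_2$, Eq. (A.11) then gives
$$e^{\tau\lambda_1}G(\tau)\ge B(s_-)c_1-Cde^{-c\tau}-C\eta\sum_je^{-\tau_1(\lambda_j-\lambda_1)}r_j>0 .$$
The last step uses $c_1\ge1/2$ and the fact that the sum is $O(d^{3\delta/2})$ by Eq. (A.7).

The event $\mathcal A_0$ has probability at least $0.3$ for large $d$. Only the gap needs checking. Given the other eigenvalues, the Wishart density of $s_1$ on $(0,s_2)$ is proportional to
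$$s^{(|n-d|-1)/2}e^{-ds/2}\prod_{j\ge2}(s_j-s).$$
If $s_2\ge s_-/2$, its logarithmic derivative is at most $Cd$ on $[s_2-2/d,s_2)$. Its values on the right half of this interval are thus at most a constant times its minimum on the left half, which is at most $d$. Hence $\mathbb P(s_2-s_1<d^{-2})=O(1/d)$.

**Lower bound: the last modes cost little.** Condition on $\mathcal F$, on the event $\mathcal A_0$. Let $\phi_\tau$ be the unit vector proportional to $(c_je^{-\tau\lambda_j})_j$. Then $\mathcal A_2$ says that $\phi_\tau^\top\tilde z\ge1$ for all $\tau\ge\tau_1$. We bound the length of the curve $\phi_\tau$.

The function $\Lambda(\tau)=\log\sum_j(c_j/c_1)^2e^{-2\tau(\lambda_j-\lambda_1)}$ is convex and decreases to zero. Differentiation gives $\|\dot\phi_\tau\|^2=\Lambda''(\tau)/4$. By integration by parts, convexity and Eq. (A.7),
$$\int_{\tau_1}^\infty\tau\Lambda''(\tau)\,d\tau=\Lambda(\tau_1)-\tau_1\Lambda'(\tau_1)\le2\Lambda(\tau_1/2)\le3\delta\log d+C .$$
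By Cauchy–Schwarz, the length on $[\tau_1,d^3]$ is at most $\frac12\sqrt{3\log d}\,\sqrt{3\delta\log d+C}$. Beyond $d^3$, the gap gives $\|\dot\phi_\tau\|\le C\sqrt d\,e^{-\tau/d^2}$. The total length is therefore at most $2\sqrt\delta\log d$.

Consider an arc of length at most one, starting at $\phi^0$. Along it,
$$\phi^\top\tilde z=(\phi^\top\phi^0)(\tilde z^\top\phi^0)+\phi^\top\tilde z_\perp,\qquad \phi^\top\phi^0\ge\tfrac12,$$
where $\tilde z_\perp$ is the part of $\tilde z$ orthogonal to $\phi^0$. The last term starts at zero and has expected total variation at most one. It thus stays above $-2$ with probability at least $1/2$, independently of $\tilde z^\top\phi^0$. So $\phi^\top\tilde z\ge1$ on the whole arc with probability at least the absolute constant $p_*=\frac12\mathbb P(\mathcal N(0,1)\ge6)$.

All integrands in Eq. (B.2) are nonnegative, so all conditional covariances of $S$ and $Y$ are nonnegative. By Slepian's inequality, the probability of staying above the barriers on all arcs and on $[\tau_2,\tau_1]$ is at least the product of the separate probabilities. Moreover, $Y$ is independent of $\mathcal F$ and $\log(\tau_1/\tau_2)\le\frac43\bar\zeta\log d$. Equation (6) gives
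$$P_d(\gamma)\ge0.3\,p_*^{\,2\sqrt\delta\log d+1}\,d^{-4\theta\bar\zeta/3+o(1)}-O(d^{-D}).$$
Letting $\delta\to0$ completes the proof.

**The stopping time inside the window.** Let $\zeta<1/2$. We have shown that typically no time before $d^{\chi-\delta}$ beats the endpoint. The process $Y$ is ergodic, because its correlation tends to zero. So, with probability tending to one, $Y(\log\tau)<-1$ for some $\tau\in[d^{\chi+\delta},d^{\chi+2\delta}]$. The gain at that time is at least $cR_\tau/d$. By Eq. (A.10), this exceeds every gain after $d^{\chi+3\delta}$. This proves Eq. (9).

**Fixed angles.** If $b<b_{\rm c}$, the drift at $\tau_1$ is below $-cd^{3\delta/4}$ and $J$ is negligible. So typically $\Delta_{\rm stop}>0$, for any $D$.

If $b>b_{\rm c}$, the drift dominates $Y$ on all of $[\tau_0,\tau_1]$. With Eq. (A.12), typically no time up to $\tau_1$ beats the endpoint.

For $\tau\ge\tau_1$, the modes $j>d^{2\delta}$ contribute $O(de^{-cd^{\delta/3}})$ to $e^{\tau\lambda_1}G(\tau)$. The others have $|\lambda_j|\le\eta$, so replacing $v_je_j$ by $B(s_-)(\nu p_j^2+p_jz_j)$ costs $O(\eta d^{2\delta})$ in total. Summation by parts gives
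$$e^{\tau\lambda_1}G(\tau)\ge B(s_-)\min_{1\le j\le d^{2\delta}}\sum_{i\le j}(\nu p_i^2+p_iz_i)-o(1).$$
This random walk has drift bounded away from zero and steps that are unbounded above. It stays above $1$ for all $j\ge1$ with probability bounded away from zero. Hence $\liminf P_d>0$.

For the upper bound, let $\tau\to\infty$ at fixed $d$. The right side of Eq. (A.8) is then $e^{-\tau(s_1+b)}(v_1e_1+o(1))$, so $v_1e_1<0$ implies $\Delta_{\rm stop}>0$. Since $z_1/p_1$ is a Cauchy variable,
$$\mathbb P(\Delta_{\rm stop}=0)\le\mathbb P(\nu p_1^2+p_1z_1>0)+o(1)=\tfrac12+\tfrac1\pi\arctan\nu+o(1).$$

It remains to bound $\nu$. The number $1/\kappa_b$ is the mean of $(s+b_{\rm c})/(s+b)$ under the weight $\frac s{s+b}\rho(ds)$. On the support,
$$\frac{s+b_{\rm c}}{s+b}\le\frac s{s_-}\cdot\frac{s_-+b_{\rm c}}{s_-+b}.$$
Because $1/(s+b)$ decreases, the weighted mean of $s$ is at most $\langle s^2\rangle/\langle s\rangle=1+\alpha$. Therefore
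$$\nu=\sqrt{\frac{s_-}{b_{\rm c}}}\Bigl(1-\kappa_b\frac{s_-+b_{\rm c}}{s_-+b}\Bigr)\le\frac{|1-\sqrt\alpha|}{\sqrt{b_{\rm c}}}\cdot\frac{2\sqrt\alpha}{1+\alpha}<2\tan\gamma_{\rm c}.$$
The numerical bound in Eq. (7) follows from $b_{\rm c}\ge\pi/2-1$.

**Comparison with ridge.** Identity (A.8) also applies to the ridge predictor, with $h_j=\ell v_j/(s_j+b+\ell)$. Using $v^\top e=0$,
$$h^\top e=\frac\ell{(b+\ell)^2}\sum_j\psi_\ell(s_j)v_je_j,\qquad \psi_\ell(s)=-\frac{s(b+\ell)}{s+b+\ell}.$$
Here $-1\le\psi_\ell'\le-c$ uniformly in $\ell$, so $\langle\psi_\ell A\rangle\ge c(b-b_{\rm c})$. By Eq. (A.6), the sum is at least $cd^{1-\zeta}-CL\sqrt d>0$. Every positive ridge is therefore worse than interpolation. Together with the upper bound on $\mathbb P(\Delta_{\rm stop}=0)$, this proves Eq. (11).

**Square matrices.** Let $n=d$, so that $s_-=0$. Equations (A.3), (A.4) and (A.8)–(A.10) remain valid. Szarek (1991) proved that the $j$th smallest singular value of $Z$ lies in $[cj/d,Cj/d]$, except with probability $Ce^{-cj^2}$. With probability tending to one, $s_j\asymp(j/d)^2$ for all $j\ge\log d$. Then $|\kappa|\le\|w\|/\|v\|=O(1)$ and
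$$v_je_j=B(s_j)p_jz_j+O\bigl((s_j+\eta\sqrt{s_j})\,r_j\bigr).$$

Fix $k$ and consider the times $\tau=d^{1+i/(2k)}$, $1\le i\le k$. With probability tending to one, the Gaussian part of $G(\tau)$ has conditional variance $\asymp d\tau^{-3/2}$. The rest of $G$ is $O_{\mathbb P}(d\tau^{-3/2}+\eta d/\tau)$, and $J/R_\tau=O(de^{-b\tau})$. Both are negligible against the standard deviation.

The conditional correlation at times $\tau<\tau'$ is $O_{\mathbb P}((\tau/\tau')^{3/4})\to0$. The $k$ signs are thus asymptotically independent and fair, so $\limsup\mathbb P(\Delta_{\rm stop}=0)\le2^{-k}$. Since $k$ is arbitrary, Eq. (10) follows.

## Appendix D. The critical trajectory

In this appendix $b=b_{\rm c}$, so $\nu=0$ and $\kappa_b=1$.

**Local form of the curve.** Put $\sigma(\tau)=R_\tau\sqrt{s_-m(2\tau)/b}$. On $[\tau_0,\tau_1]$, Eq. (A.7) gives
$$\|h\|^2=\frac b{s_-+b}\,\sigma^2(1+o(1)),\qquad \frac{(v^\top h)^2}{\|v\|^2\|h\|^2}=O(\tau^{-3/2}).$$
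Hence $J=\frac12\|h\|^2(1+o(1))$. Equation (B.1) gives $h^\top e=\frac b{s_-+b}\,\sigma\,(Y+o(1))$. Moreover, $\|v_\tau\|\|w\|=d\sqrt{I_\star}(1+o(1))$, and both cosines in Eq. (A.8) tend to $\sqrt{I_\star}$. By the mean value theorem,
$$d\,[\mathcal E(\tau)-\mathcal E(\infty)]=(1+o(1))\,\Omega\,\sigma\,\bigl[2Y(\log\tau)+(1+o(1))\sigma+o(1)\bigr]. \tag{D.1}$$

The function $\sigma$ decreases, and $\sigma(q\tau_d)=d^{(1-q)/2+o(1)}$. With Eqs. (A.10) and (A.12), this gives two facts on the typical event.

1. For each $\iota>0$, $\mathcal E(\tau)>\mathcal E(\infty)$ for all $\tau\le(1-\iota)\tau_d$.
2. Locally uniformly in $q\ge1$, $|\mathcal E(\tau)-\mathcal E(\infty)|\le d^{-(1+q)/2+o(1)}$ for all $\tau\ge q\tau_d$.

**The limit law.** The law of $\tilde Y(q)=Y(\log(q\tau_d))$ does not depend on $d$. Any almost surely positive functional of it therefore exceeds the deterministic errors in Eq. (D.1) with probability tending to one. Almost surely $\tilde Y(1)\ne0$, and all zeros of $\tilde Y$ are simple by Bulinskaya's lemma (Azaïs and Wschebor, 2009). Define $T$ from $\tilde Y$.

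Suppose $\tilde Y(1)<0$, so that $T=1$. The time at which $\sigma=-\tilde Y(1)$ is $(1+o(1))\tau_d$, and the gain there is $(\Omega\tilde Y(1)^2+o(1))/d$. By the two facts, the minimizer is also $(1+o(1))\tau_d$. Since $2\sigma Y+\sigma^2\ge-Y^2$, no larger gain is possible.

Suppose $\tilde Y(1)>0$. For small $\iota$, the process $\tilde Y$ is positive on $[1-\iota,T-\iota]$, so there is no gain before $(T-\iota)\tau_d$. It is negative at $T+\iota/2$, where the gain is $d^{-(1+T+\iota/2)/2+o(1)}$. By the second fact, this exceeds every gain after $(T+\iota)\tau_d$, and no gain exceeds $d^{-(1+T-\iota)/2+o(1)}$. Letting $\iota\to0$ proves Eq. (12).

**Crossings.** Fix $\ell,\iota>0$. On $[d^\delta,\tau_1]$, Eq. (D.1) has the sign of $Y$ wherever $|Y|>\ell$. On a grid of mesh $\iota$ in $\log\tau$, count the neighboring pairs at which $Y$ has opposite signs and modulus above $\ell$. By the ergodic theorem, their number per unit length converges. As $\ell\to0$, the limit tends to
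$$\frac1{\pi\iota}\arccos\bigl(\cosh(\iota/2)^{-3/2}\bigr),$$
which tends to $\sqrt{3/8}/\pi$ as $\iota\to0$. Multiplying by the length $(2/3-2\delta)\log d$ and letting $\delta\to0$ proves Eq. (14).

**Memorization.** We now return to the original binary labels. Let $u=f(C_n)y$ or $u=f(C_n)g$, for a deterministic real function $f$. Given $(g,y)$, the law of $u$ is invariant under rotations fixing $g$ and $y$. Its part orthogonal to them therefore has a uniform direction. Except with probability $e^{-cL}$, their span has an orthonormal basis with entries $O(\log d/\sqrt d)$. Hence, outside an event of probability $O(e^{-cL})$,
$$\|u\|_\infty\le C\|u\|\log d/\sqrt d . \tag{D.2}$$

Apply this to the training residual $e^{-\tau(C_n+b)}y$, whose norm is at most $\sqrt n\,e^{-b\tau}$, on a grid of mesh $1/d$ in $[\tau_0,L]$. The residual moves by $O(d^{-1/2})$ between grid points, and its Euclidean norm is $o(1)$ after time $L$. All its entries are thus smaller than one in modulus for all $\tau\ge\tau_0$. Since $\tau_0\le\tau_d/4$, this proves the memorization claim.

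**Spherical inputs.** Normalizing the rows of $X$ leaves the labels unchanged. Write $Z=(I+H)Z'$, where $Z'$ has unit rows. The diagonal matrix $H$ is independent of $(Z',w,y)$. Its entries are independent, with mean and second moment $O(1/d)$, and typically $\|H\|=O(\eta)$.

Fix $\tau=q\tau_d$ with $q>1$. Each of $v^\top w$, $\|v\|^2$, $h^\top w/R_\tau$ and $h^\top v/R_\tau$ has the form
$$y^\top Z\psi(Z^\top Z)w\qquad\text{or}\qquad y^\top Z\psi(Z^\top Z)Z^\top y .$$
Represent $\psi$ by Cauchy's formula on the contour at distance $1/\log d$ from $[s_-,s_+]$. Zero eigenvalues do not contribute, because $Z$ annihilates their eigenvectors. On this contour $\psi$ is bounded, and the resolvents for $Z$ and $Z'$ are $O(\log d)$.

Expand around $Z'$. The terms of order at least two in $H$ total $d\|H\|^2(\log d)^{O(1)}=d^{o(1)}$. The linear term is $\sum_\mu H_{\mu\mu}Q_\mu$. Each $Q_\mu$ is a contour integral of products of the $\mu$th entries of two of the vectors
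$$y,\qquad (C_n'-z)^{-1}Z'w,\qquad C_n'(C_n'-z)^{-1}y,\qquad\text{where }C_n'=Z'Z'^\top .$$
These vectors differ from their Gaussian counterparts by $d^{o(1)}$ in Euclidean norm. Applying Eq. (D.2) to real and imaginary parts on a fine grid of the contour gives $\max_\mu|Q_\mu|\le d^{o(1)}$ with probability tending to one. Since $Q$ is independent of $H$, the linear term has conditional second moment $d^{o(1)}$.

Normalization therefore changes the four quantities, and hence $G(\tau)$, by at most $d^{o(1)}$ in probability. In addition, $J/R_\tau=O(d^{1-q/2})$. Both are negligible against $\sqrt{m(\tau)}=d^{1/2+o(1)}$.

The representation (A.3) preserves the law of the process $G/(\|y\|\|w\|)$, and $\|y\|\|w\|/d$ converges to a positive constant. So, at any finite set of times $q_i\tau_d$ with $q_i>1$, the normalized right side of Eq. (A.8) for spherical inputs converges jointly to a positive multiple of $(Y(\log q_i))_i$. A negative coordinate yields a gain $d^{-(1+q_i)/2+o(1)}$. Letting the $q_i$ become dense in $(1,q)$ proves Eq. (15).
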